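# Safe thresholds for Hessian scores of well-conditioned log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian score of two variables is the mean square of the corresponding mixed derivative of the joint log-density. Baptista, Morrison, Zahm and Marzouk showed that, under logarithmic Sobolev assumptions, it bounds the cost of deleting one edge from the complete graph. Here we determine how small the scores of all deleted edges must be to guarantee that some density factorizing over the remaining graph is within total variation distance $\delta$ of the target. We consider densities on $\mathbb R^d$ whose negative log-Hessian has spectrum in $[1/\kappa,\kappa]$. For every fixed $\kappa>1$, all large $d$ and all $\delta\le0.99$, the worst-case threshold is $(\delta/d)^{\Theta(d)}$. The examples are metastable states on expanders of bounded degree. In particular, the one-edge bound does not extend to general graphs with any finite constant. We also study the weaker requirement that the log-density be close to a sum of clique potentials with high probability. When $\kappa$ exceeds an absolute constant, we show that even this requires a threshold of at most $\exp(-c\sqrt{d/\log d})$.

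## 1. Introduction

Let $Z=(Z_1,\dots,Z_d)$ have a positive, twice continuously differentiable density $\pi$, and let $\mathcal G$ be a graph on $\{1,\dots,d\}$ with edge set $E$. A density *factorizes* over $\mathcal G$ if it equals $\prod_C\psi_C(z_C)$, where $C$ ranges over the cliques of $\mathcal G$ and the $\psi_C$ are finite nonnegative Borel functions. We write $\mathcal M(\mathcal G)$ for the set of such densities. By the Hammersley–Clifford theorem (Lauritzen, 1996), $\pi$ factorizes exactly when the *Hessian score*
$$\Omega_{ij}=\mathbb E_\pi\,|\partial_i\partial_j\log\pi(Z)|^2$$
vanishes on every non-edge. Our aim is to find out what remains of this statement when these scores are merely small.

The question arises whenever scores are thresholded. Baptista et al. (2024) introduced $\Omega$, and their SING algorithm deletes the edges with small estimated scores. In their Lorenz-96 experiment the true graph is complete, and the sparse output is read as an approximate Markov random field. Their Theorem 2 supports this reading for a single edge. If the one- and two-variable conditionals of $\pi$ have logarithmic Sobolev constants at most $C_0$, then
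$$I(Z_i;Z_j\mid Z_{-ij})\le C_0^2\,\Omega_{ij}.\tag{1}$$
The left side is the least Kullback–Leibler divergence incurred by deleting the edge $ij$ from the complete graph.

Baptista, Marzouk and Zahm (2022, Proposition 4) extended (1) to two blocks of variables given the rest, so small scores control every separation statement of the graph. Other methods based on the Hessian, such as those of Liaw et al. (2025) and Kwon et al. (2026), aim to recover the exact graph. These results do not bound the distance to $\mathcal M(\mathcal G)$ for a general graph.

Several obstructions are known for discrete variables. Kenig (2023) showed that approximate pairwise independence statements need not imply approximate global ones. When zero probabilities are allowed, even exact conditional independence does not characterize limits of factorizing laws (Geiger, Meek and Sturmfels, 2006). Closest to our first example is the observation of Jayakumar et al. (2024) that a metastable state can have nearly the same single-site conditionals as a distant Gibbs measure. We use this mechanism to build a strongly log-concave density that is far from *every* Gibbs measure on the graph.

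Our contributions concern densities whose negative log-Hessian has spectrum in a fixed interval $[1/\kappa,\kappa]$.

First, for every $\kappa>1$ and all large $d$, we construct such a density and a graph of bounded degree with the following properties. The edge scores exceed a constant, the non-edge scores are at most $d^{-cd}$, and every factorizing density is at total variation distance greater than $0.99$. More generally, distance $\delta\le0.99$ is compatible with non-edge scores $(\delta/d)^{cd}$.

Second, we show that these examples are optimal up to the constant in the exponent. The threshold $(\delta/d)^{Cd}$ guarantees accuracy $\delta$ on every graph.

Third, for $\kappa$ above an absolute constant, we exhibit a different obstruction. The non-edge scores are at most $\exp(-c\sqrt{d/\log d})$, and yet no sum of clique potentials approximates $\log\pi$ even on most of the probability mass. This construction uses the sum-of-squares lower bound of Grigoriev (2001) and Schoenebeck (2008). We do not prove that its rate is optimal.

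Section 2 states the sharp threshold. Sections 3 and 4 describe the two examples, and Section 5 discusses what remains open. The proofs are in Appendices A–C.

## 2. Safe thresholds

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{TV}(\pi,\rho)=\frac12\int|\pi-\rho|$. Let $\mathcal P(d,\kappa)$ be the set of densities $\pi\propto e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ and
$$\kappa^{-1}I\preceq\nabla^2V(z)\preceq\kappa I\qquad\text{for all }z.$$

**Definition 1.** A threshold $\tau$ is *$\delta$-safe* for $\mathcal P(d,\kappa)$ if the following holds for every $\pi\in\mathcal P(d,\kappa)$ and every graph $\mathcal G$. Whenever $\Omega_{ij}\le\tau$ on all non-edges, some $\rho\in\mathcal M(\mathcal G)$ satisfies $\mathrm{TV}(\pi,\rho)\le\delta$.

**Theorem 2.** *For every $\kappa>1$ there are positive constants $c,C,D,d_0$, depending only on $\kappa$, with the following properties.*

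*(a) For $d\ge2$ and $0<\delta\le1$, the threshold $(\delta/d)^{Cd}$ is $\delta$-safe. The approximating density can be taken positive and $C^2$.*

*(b) For $d\ge d_0$ and $0<\delta\le0.99$, there are a graph $\mathcal G$ of maximum degree $D$ and a smooth $\pi\in\mathcal P(d,\kappa)$ such that*
$$\Omega_{ij}\ge c\ \text{ on edges},\qquad \Omega_{ij}\le(\delta/d)^{cd}\ \text{ on non-edges},$$
*and $\mathrm{TV}(\pi,\rho)>\delta$ for all $\rho\in\mathcal M(\mathcal G)$.*

The next statement describes what can replace (1) on a general graph. Let $\tau_{\mathcal G}(\pi)$ be the largest non-edge score.

**Corollary 3.** *Fix $\kappa>1$. For every graph and every $\pi\in\mathcal P(d,\kappa)$,*
$$\inf_{\rho\in\mathcal M(\mathcal G)}\mathrm{TV}(\pi,\rho)\le d\,\tau_{\mathcal G}(\pi)^{1/(Cd)}.$$
*For each sufficiently large $d$, there is a graph on which no bound $K\tau_{\mathcal G}(\pi)^a$ holds over $\mathcal P(d,\kappa)$ with $K<\infty$ and $a>1/(cd)$. On this graph, the ratio of $\inf_{\rho\in\mathcal M(\mathcal G)}D_{\rm KL}(\pi\|\rho)$ to the sum of the non-edge scores is unbounded.*

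Both results are proved in Appendix B.

The class $\mathcal P(d,\kappa)$ is a favorable setting for Hessian scores. By the Bakry–Émery criterion, all its conditionals on affine subspaces have logarithmic Sobolev constant at most $\kappa$. Suppose that $A,B,S$ partition the vertices and that $S$ separates $A$ from $B$. The block form of (1) gives
$$I(Z_A;Z_B\mid Z_S)\le\kappa^2\sum_{i\in A,\,j\in B}\Omega_{ij}\le\tfrac14\kappa^2d^2\,\tau_{\mathcal G}(\pi).\tag{2}$$
The examples in Theorem 2(b) therefore satisfy the entire global Markov property with an error that is superexponentially small in $d$.

**Remark 4 (Gaussian case).** For Gaussian targets a polynomial threshold suffices. Let $\Theta\succeq\kappa^{-1}I$ be the precision matrix, let $N$ be its non-edge part, and put $F=\|N\|I-N\succeq0$. The Gaussian $\rho$ with the same mean and precision $\Theta+F$ factorizes. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
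$$D_{\rm KL}(\pi\|\rho)\le\tfrac14\kappa^2\|F\|_{\rm F}^2\le\tfrac14\kappa^2(d+1)\|N\|_{\rm F}^2\le\tfrac14\kappa^2d^3\,\tau_{\mathcal G}(\pi).$$

**Remark 5 (Triangular maps).** A polynomial threshold also suffices if fill-in is allowed. Let $N_k$ be the set of $j<k$ joined to $k$ by a path whose interior vertices exceed $k$. The density $\rho=\prod_k\pi(z_k\mid z_{N_k})$ has a triangular transport map with the sparsity that SING imposes. The set $N_k$ separates $k$ from the other earlier vertices, so the chain rule and (2) give $D_{\rm KL}(\pi\|\rho)\le\frac14\kappa^2d^3\tau_{\mathcal G}(\pi)$. Theorem 2 shows that this guarantee depends on the fill-in edges.

## 3. A metastable example

We construct a pairwise energy that is nearly quadratic on a large ball but unbounded below on $\mathbb R^d$. A cutoff near the boundary of the ball makes it uniformly convex. The cutoff creates all the non-edge interactions, and a sample almost never reaches it.

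### 3.1 The graph

We may assume $\kappa\le2$. Fix a small $\varepsilon\in(0,1/2]$, chosen in Appendix A as a function of $\kappa$. Take an even $D$ with $2\sqrt{D-1}+1\le\varepsilon D$.

By Friedman (2008), on every sufficiently large number of vertices there is a simple $D$-regular graph whose nontrivial eigenvalues are at most $2\sqrt{D-1}+1$ in absolute value. For even $d$, let $\mathcal G$ be the bipartite double cover of such a graph on $d/2$ vertices. Its cliques are vertices and edges.

Let $A$ be the adjacency matrix of $\mathcal G$ divided by $D$. It has the eigenvalues $\pm1$, whose unit eigenvectors have entries $\pm d^{-1/2}$. Its other eigenvalues lie in $[-\varepsilon,\varepsilon]$. Hence the projection $P_T$ onto a set $T$ of coordinates satisfies
$$\|AP_T\|^2\le 2|T|/d+\varepsilon^2.\tag{3}$$

### 3.2 The density

Choose a smooth nondecreasing function $b$ with $|b'|,|b''|\le\varepsilon/4$ that equals $\varepsilon$ on $(-\infty,1]$ and $4$ for large arguments. Define
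$$w(x,y)=xy\;b\big(\log\sqrt{x^2+y^2}\big).$$
This is a smooth interaction whose strength grows slowly from $\varepsilon$ to $4$. The number $M=\sup|w(x,y)-4xy|$ is finite. Fix $K$ with $5/K+(M+3)/K^2\le1/2$, and introduce three scales:
$$h^2=\tfrac18\log(d/\delta),\qquad R=h/K,\qquad r=\varepsilon R\sqrt d.$$
Let $\chi:[0,\infty)\to[0,1]$ be a fixed smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. We set
$$W(z)=\frac{R^2}{D}\sum_{ij\in E}w\Big(\frac{z_i}R,\frac{z_j}R\Big),\qquad V(z)=\frac{|z|^2}2-\chi\Big(\frac{|z|}r\Big)W(z),\qquad\pi\propto e^{-V}.\tag{4}$$

**Proposition 6.** *Let $\delta_0=1/(256(D+1))$. There are $c>0$ and $d_0$, depending only on $\kappa$, such that $\mathcal G$ and the density (4) have the properties in Theorem 2(b) for all even $d\ge d_0$ and all $0<\delta\le\delta_0$.*

The proof is in Appendix A. Its main idea is that shifting the endpoints of one random edge by $h$ is hard to detect. A density close to $\pi$ must therefore respond to most such shifts as $\pi$ does. If it factorizes, these responses determine what happens when almost all coordinates are shifted together, and they force its total mass above one.

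## 4. Approximation on most of the space

The density (4) agrees with a product of clique potentials on a ball of overwhelming probability. One might hope that a polynomial threshold always guarantees this weaker property, at least approximately. Call $U=\sum_CU_C(z_C)$ a *clique sum* if the $U_C$ are real Borel functions indexed by cliques.

**Theorem 7.** *There are absolute constants $\kappa_0,c>0$ with the following property. For every $\delta\in(0,1)$ and all sufficiently large $d$, there are a graph $\mathcal G$ and a smooth $\pi\in\mathcal P(d,\kappa_0)$ such that*
$$\tau_{\mathcal G}(\pi)\le\exp\big(-c\,\delta\sqrt{d/\log d}\big),$$
*while every clique sum $U$ satisfies $\mathbb P_\pi(|\log\pi(Z)-U(Z)|\le1)\le\delta$. Consequently $\mathrm{TV}(\pi,\rho)\ge(1-\delta)/3$ for every density $\rho=\mathbf 1_B\prod_C\psi_C$, where $B$ is an arbitrary Borel set.*

The proof is in Appendix C. Here we describe the basic block, of which $\pi$ contains many independent copies.

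### 4.1 Parity constraints

We use the following known result.

**Theorem 8 (Grigoriev, 2001; Schoenebeck, 2008).** *There are $c_1>0$ and an integer $C_1$ such that, for all large $n$, there is a system of $m=C_1n$ equations in $x\in\{\pm1\}^n$ with the following properties. Each equation prescribes the product of three distinct variables, and no assignment satisfies more than $0.6m$ equations. Moreover, a linear functional $\widetilde{\mathbb E}$ on the real functions of $x$ satisfies*
$$\widetilde{\mathbb E}\,1=1,\qquad\widetilde{\mathbb E}\,p^2\ge0\ \text{ if }\deg p\le c_1n,\qquad\widetilde{\mathbb E}\,\mathbf 1\{x\text{ violates equation }t\}=0\ \text{ for all }t.$$

Our graph is a variant of the consistency graph of Feige et al. (1996). Its $8m$ vertices are the triples $(t,l,\alpha)$, where $t$ is an equation, $l\in\{1,2\}$, and $\alpha$ is one of the four solutions of $t$ in its three variables. Two vertices are non-adjacent exactly when their equations differ and their solutions disagree on a shared variable. Pairwise consistent solutions extend to an assignment, so a clique involves at most $0.6m$ equations.

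The four vertices with a given $g=(t,l)$ form a clique, which we call a *group*. Let $\alpha_g(x)$ be the solution of $t$ that agrees with $x$ in the first two variables of $t$.

### 4.2 A random interaction

Fix $k=\lfloor c_2m\rfloor$, with $c_2>0$ so small that $k\le m/10$ and $2k+6\le c_1n$ for large $n$. For a vector of angles $a\in\mathbb R^{8m}$, define
$$\Psi_a(x)=\bigotimes_g\big(\cos a_{g,\alpha_g(x)},\ \sin a_{g,\alpha_g(x)}\big)\in\mathbb R^{4^m}.$$
On vector-valued functions of degree at most $2k+6$, the form $\widetilde{\mathbb E}\langle\cdot,\cdot\rangle$ is positive semidefinite. Let $\Lambda$ be a centered Gaussian linear functional with this covariance, and let $\Pi$ discard all monomials of higher degree. Then
$$F(a)=\Lambda(\Pi\Psi_a)$$
is a random smooth function of $a$.

Let $\omega=\arccos0$, and let $\eta>0$ be a small constant. Choose two smooth nondecreasing functions:

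- $s$ equals $0$ below $-\eta$ and $\omega$ above $\eta$;
- $\varphi$ equals $0$ below $\eta$ and $1$ above $2\eta$.

With $s$ applied coordinatewise, put
$$\beta_g(z)=1-\prod_\alpha\varphi(z_{g,\alpha})-\prod_\alpha\varphi(-z_{g,\alpha}),\qquad f(z)=\chi\Big(\frac3k\sum_g\beta_g(z)\Big)F(s(z)).$$
The basic block is
$$\pi_1\propto\gamma\,e^{-\theta f},\qquad\gamma(z)\propto\exp\Big(-\frac{|z|^2}2-\frac\lambda2\sum_g\sum_{\{\alpha,\alpha'\}}(z_{g,\alpha}-z_{g,\alpha'})^2\Big),\tag{5}$$
where $\lambda$ is a large constant and $\theta$ is of order $(m\log m)^{-1/2}$.

Under $\gamma$, the four angles agree in most groups. Then $\Psi$ depends on too few variables to expose the inconsistency of the equations, and its non-edge derivatives are annihilated by $\Lambda$. At the same time, $f$ behaves like a random function of the signs of almost all groups, and no clique sees enough of them.

## 5. Discussion

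For well-conditioned log-concave densities, one small Hessian score justifies deleting one edge. To justify deleting all such edges on an arbitrary graph, the scores must be of size $(\delta/d)^{\Theta(d)}$. This remains true when the negative log-Hessian is uniformly as close to the identity as we wish.

These results concern exact population scores, so no improvement in estimation can remove the obstruction. They are worst-case statements with large constants. They do not contradict the consistency of SING for exactly sparse targets, and they do not show that its Lorenz-96 approximation is poor. We mention two remaining questions.

**The weaker notion of approximation.** For fixed accuracy and $\kappa\ge\kappa_0$, Theorems 2(a) and 7 place the threshold between $\exp(-Cd\log d)$ and $\exp(-c\sqrt{d/\log d})$. We do not know the correct order, or whether Theorem 7 holds for $\kappa$ close to one.

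**Particular graphs.** The example of Section 3 relies on expansion. It would be useful to know the safe threshold for lattices and for periodic banded graphs.

## Appendix A. Proof of Proposition 6

All requirements that $d$ be large are uniform in $\delta\le\delta_0$.

**Step 1: conditioning.** With $\varrho^2=x^2+y^2$, differentiation gives
$$w_{xx}=\frac{2xy}{\varrho^2}b'+\frac{xy}{\varrho^4}\big(x^2b''+(y^2-x^2)b'\big),\qquad w_{xy}=b+b'+\frac{x^2y^2}{\varrho^4}(b''-2b').$$
Thus $|w_{xx}|,|w_{yy}|\le\varepsilon$ and $\varepsilon/2\le w_{xy}\le5$. Moreover $w=\varepsilon xy$ on $[-1,1]^2$.

Suppose $|z|\le3r$, and let $T=\{i:|z_i|>R\}$. Then $|T|\le9\varepsilon^2d$, so $\|AP_T\|\le5\varepsilon$ by (3). The diagonal of $\nabla^2W(z)$ has norm at most $\varepsilon$. Its off-diagonal part is nonnegative and is bounded entrywise by $\varepsilon A+5(AP_T+P_TA)$. Therefore
$$\|\nabla^2W(z)\|\le52\varepsilon\qquad\text{for }|z|\le3r.$$

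Since $W(0)=0$ and $\nabla W(0)=0$, we also have $|\nabla W|=O(\varepsilon r)$ and $|W|=O(\varepsilon r^2)$ on this ball. The cutoff in (4) has gradient $O(1/r)$ and Hessian norm $O(1/r^2)$. The product rule gives $\|\nabla^2V-I\|=O(\varepsilon)$ everywhere, with an absolute constant. We fix $\varepsilon$ so that this norm is at most $1-1/\kappa$. Then $\pi\in\mathcal P(d,\kappa)$.

**Step 2: scores.** As $\kappa\le2$, we have $|z|^2/4\le V(z)\le|z|^2$. For large $d$ we have $\varepsilon^2R^2\ge17$, and then
$$p:=\mathbb P_\pi(|Z|>r)\le e^{-r^2/8}\,\frac{\int e^{-|z|^2/8}dz}{\int e^{-|z|^2}dz}=8^{d/2}e^{-r^2/8}\le e^{-r^2/16}=(\delta/d)^{cd},$$
with $c=\varepsilon^2/(128K^2)$. We take $d$ large enough that $p\le\delta/d$ and $3h\le r$.

For a non-edge, $\partial_i\partial_jV$ vanishes on $\{|z|\le2r\}$ and is bounded by $1$ elsewhere, so $\Omega_{ij}\le p$. For an edge, $|\partial_i\partial_jV|\ge\varepsilon/(2D)$ on this ball, so $\Omega_{ij}\ge\varepsilon^2/(8D^2)$. After decreasing $c$ if necessary, both score bounds hold.

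**Step 3: local shifts.** Suppose that $\rho\in\mathcal M(\mathcal G)$ and $\mathrm{TV}(\pi,\rho)\le\delta$. Any two densities satisfy
$$\mathbb P_\pi(\rho<\pi/2)+\mathbb P_\pi(\rho>2\pi)\le3\,\mathrm{TV}(\pi,\rho).\tag{6}$$
Hence the set
$$B=\{|z|>2r\}\cup\{\rho/\pi\notin[\tfrac12,2]\}$$
has probability at most $4\delta$.

Let $\mathcal V$ be either $\{he_i:1\le i\le d\}$ or $\{h(e_i+e_j):ij\in E\}$, and put $L_v(z)=\pi(z-v)/\pi(z)$. Then $\mathbb E_\pi L_v=1$, and a change of variables gives
$$\mathbb E_\pi L_vL_{v'}=\mathbb E_\pi\exp\big[V(Z+v+v')-V(Z+v)-V(Z+v')+V(Z)\big].$$
The exponent is at most $2|v||v'|\le4h^2$. It vanishes if $|Z|\le r$ and the supports of $v,v'$ are disjoint and joined by no edge. For each $v$, this condition on the supports fails for at most a fraction $4D/d$ of the $v'\in\mathcal V$. The average $X$ of the $L_v$ therefore satisfies
$$\operatorname{Var}X\le(p+4D/d)\,e^{4h^2}\le5D/\sqrt{d\delta}.$$
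By Cauchy–Schwarz, for large $d$,
$$\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\mathbb P_\pi(Z+v\in B)=\mathbb E_\pi[X\mathbf 1_B]\le4\delta+\sqrt{20D}\,(\delta/d)^{1/4}\le\frac1{32(D+1)}.\tag{7}$$

Given $z$, delete each vertex $i$ with $z+he_i\in B$. Also delete both endpoints of each edge $ij$ with $z+he_i+he_j\in B$. Let $S(z)$ be the set of remaining vertices. There are $dD/2$ edges, so by (7) at most $d/32$ vertices are deleted on average. Markov's inequality shows that
$$\Gamma=\{z\notin B:\ |S(z)|\ge7d/8\}$$
has probability at least $3/4-4\delta\ge1/2$.

**Step 4: a simultaneous shift.** Put $H=|z|^2/2-W$ and $\pi_0=e^{-H}/\int e^{-V}$. The function $\pi_0$ equals $\pi$ outside $B$. The ratio $q=\rho/\pi_0$ is a product of functions of vertices and edges, and $1/2\le q\le2$ outside $B$.

Fix $z\in\Gamma$, and write $S=S(z)$ and $y=z+h\mathbf 1_S$. We claim that
$$q(y)=q(z)\prod_{i\in S}\frac{q(z+he_i)}{q(z)}\prod_{\substack{ij\in E\\ i,j\in S}}\frac{q(z+he_i+he_j)\,q(z)}{q(z+he_i)\,q(z+he_j)}.$$
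All arguments on the right lie outside $B$, so every factor of $q$ is positive there. The identity holds for each factor separately by cancellation, which proves the claim. It follows that $q(y)\ge\frac12\,4^{-d(D+1)}$.

Next, the definition of $M$ gives
$$H(y)\le\tfrac12y^\top(I-4A)y+MR^2d.$$
Since $|S|\ge7d/8$, we have $\mathbf 1_S^\top A\mathbf 1_S\ge3d/4$. Using $\|I-4A\|\le5$, $|z|\le R\sqrt d$ and the choice of $K$, we obtain
$$H(y)\le-h^2d+5hRd+(M+3)R^2d\le-h^2d/2.$$
As $V(z)\ge0$, this yields
$$\rho(y)\ge\tfrac12\,4^{-d(D+1)}e^{h^2d/2}\,\pi(z).$$
Finally, sum over all vertex sets $S$ and integrate:
$$2^d=\sum_S\int\rho(z+h\mathbf 1_S)\,dz\ge\tfrac12\,4^{-d(D+1)}e^{h^2d/2}\,\mathbb P_\pi(\Gamma).$$
This is false for large $d$, because $h^2\ge\frac18\log d$. Hence no such $\rho$ exists. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2(a).** We smooth $V$ and then apply the Möbius expansion used in Grimmett's (1973) proof of the Hammersley–Clifford theorem. Let $\tau$ bound the non-edge scores.

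Translate so that $\mathbb EZ=0$. The logarithmic Sobolev inequality and Herbst's argument give $\mathbb P(|Z_i|>L)\le2e^{-L^2/(2\kappa)}$. With $L^2=2\kappa\log(8d/\delta)$, the cube $Q=[-L,L]^d$ has probability at least $1-\delta/4$.

The mode $z_*$ satisfies
$$|z_*|^2\le\mathbb E|Z-z_*|^2\le\kappa\,\mathbb E\langle\nabla V(Z),Z-z_*\rangle=\kappa d.$$
The Hessian bounds then imply that, on $[-L-1,L+1]^d$,
$$\pi\ge\mu:=(7\kappa)^{-d/2}\exp\big(-\kappa d(L+1)^2-\kappa^2d\big).$$

Let $\sigma^2=\delta/(4\kappa d)$, and let $\bar V(z)$ be the average of $V$ over $z+[-\sigma,\sigma]^d$. Taylor's theorem gives $|\bar V-V|\le\kappa d\sigma^2/6=\delta/24$. For a non-edge and $z\in Q$, Jensen's inequality gives
$$|\partial_i\partial_j\bar V(z)|^2\le\frac{\tau}{(2\sigma)^d\mu}=:\nu^2.$$
Since $d/\delta\ge2$, we have $\nu^2\le\tau\,(d/\delta)^{C'd}$ for a constant $C'=C'(\kappa)$.

Let $z^T$ denote $z$ with the coordinates outside $T$ set to zero. Then
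$$\bar V=\sum_S\Phi_S,\qquad\Phi_S(z)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\bar V(z^T).$$
If $S$ contains a non-edge $ij$, then $\Phi_S$ is a signed sum of $2^{|S|-2}$ mixed second differences in $i,j$. On $Q$, each of these is at most $L^2\nu$ in absolute value. Let $U$ be the sum of the $\Phi_S$ over cliques. If $\tau\le(\delta/d)^{Cd}$ with $C$ large, then on $Q$,
$$|U-V|\le\delta/24+3^dL^2\nu\le\delta/8.$$

The density proportional to $\mathbf 1_Qe^{-U}$ is thus within $1-e^{-\delta/4}\le\delta/4$ of $\pi(\cdot\mid Q)$, and within $\delta/2$ of $\pi$. Because $U$ grows at most quadratically, this density is the total variation limit, as $t\to\infty$, of the densities proportional to
$$\exp\Big(-U(z)-t\sum_i(|z_i|-L)_+^4\Big).$$
These are positive, $C^2$, and factorize. ∎

**Proof of Theorem 2(b).** A density that factorizes over a disjoint union of graphs is a product of factorizing densities on the parts. Adding isolated standard Gaussian coordinates therefore preserves the lower bound on the distance, as well as the existing scores. With Proposition 6, this settles $\delta\le\delta_0$ for all large $d$, after decreasing $c$.

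For $\delta_0<\delta\le0.99$, fix $N$ with $(1-\delta_0^2)^{N/2}<0.01$. Take $N$ independent copies of the example with accuracy $\delta_0$ and dimension $d'=2\lfloor d/(2N)\rfloor$, and pad with Gaussian coordinates. The standard inequalities
$$1-\mathrm{TV}(\pi,\rho)\le\int\sqrt{\pi\rho}\le\sqrt{1-\mathrm{TV}(\pi,\rho)^2}$$
and the multiplicativity of the middle term give distance greater than $0.99$. The non-edge scores are at most $(\delta_0/d')^{cd'}$, which is at most $(\delta/d)^{c'd}$ for some $c'=c'(\kappa)>0$ and large $d$. ∎

**Proof of Corollary 3.** The first bound restates part (a). For fixed large $d$, the graph in part (b) is the same for all $\delta\le\delta_0$. A bound with exponent $a$ would give $\delta\le K(\delta/d)^{acd}$, which fails as $\delta\to0$ when $acd>1$. By Pinsker's inequality, the ratio in the last statement is at least $2\delta^2/(d^2(\delta/d)^{cd})$. This diverges when $cd>2$. ∎

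## Appendix C. Proof of Theorem 7

Constants in this appendix are absolute, and $m$ is large. A nonnegative function of at most six of the variables $x_i$ is the square of such a function. Thus $\widetilde{\mathbb E}$ preserves inequalities between functions of any given six variables.

Call a group *split* at $a$ if its four angles are not all equal. Let $\mathcal A$ be the set of $a\in[0,\omega]^{8m}$ with at most $k$ split groups. At $a\in\mathcal A$, each partial derivative of $\Psi_a$ in $a$ of order at most three depends on at most $2k+6$ of the variables $x_i$. It is therefore fixed by $\Pi$.

**Step 1: non-edge derivatives.** Let $i=(g,\alpha)$ and $j=(g',\alpha')$ be non-adjacent. Then
$$|\partial_i\partial_j\Psi_a(x)|^2=\mathbf 1\{\alpha_g(x)=\alpha\}\,\mathbf 1\{\alpha_{g'}(x)=\alpha'\}.$$
If $x$ satisfies both underlying equations, then $\alpha_g(x)$ and $\alpha_{g'}(x)$ are restrictions of $x$, and the right side is zero. So the right side is at most the sum of the two violation indicators, and $\widetilde{\mathbb E}$ sends it to zero.

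Almost surely, $\Lambda$ vanishes on the null space of its covariance. Hence, almost surely,
$$\partial_i\partial_jF(a)=0\quad\text{for all }a\in\mathcal A\text{ and all non-edges }ij.\tag{8}$$

**Step 2: size of the derivatives.** Let $\xi_g$ be independent uniform signs. For a unit vector $v\in\mathbb R^{8m}$,
$$\langle\Psi_{a+tv}(x),\Psi_{a+t'v}(x)\rangle=\prod_g\cos\big((t-t')v_{g,\alpha_g(x)}\big)=\mathbb E_\xi\cos\Big((t-t')\sum_g\xi_gv_{g,\alpha_g(x)}\Big).$$
Differentiating $q\le3$ times in each of $t,t'$ gives
$$|\partial_v^q\Psi_a(x)|^2=\mathbb E_\xi\Big(\sum_g\xi_gv_{g,\alpha_g(x)}\Big)^{2q}.$$
The right side is a polynomial with nonnegative coefficients in the squares $v_{g,\alpha_g(x)}^2$. Each monomial depends on at most six variables, so under $\widetilde{\mathbb E}$ we may bound each square by $|v_g|^2=\sum_\alpha v_{g,\alpha}^2$. Comparison with Gaussian moments yields, for $a\in\mathcal A$,
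$$\operatorname{Var}\big(\partial_v^qF(a)\big)\le\mathbb E_\xi\Big(\sum_g\xi_g|v_g|\Big)^{2q}\le15.\tag{9}$$

The set $\mathcal A$ is a union of at most $4^m$ convex sets, indexed by the groups allowed to split. For $q\le2$, consider the Gaussian process $(a,v)\mapsto\partial_v^qF(a)$. By (9) and polarization, its $L^2$ increments on each convex piece are $O(|a-a'|+|v-v'|)$. In the $L^2$ metric its index set has bounded diameter, and covering number at most $4^m(C\sqrt m/t)^{16m}$ at radius $t\le1$. Dudley's (1967) entropy bound gives
$$\mathbb E\sup_{a\in\mathcal A}\big(|F(a)|+|\nabla F(a)|+\|\nabla^2F(a)\|\big)\le C\sqrt{m\log m}.\tag{10}$$

**Step 3: the typical set.** Call a group *settled* at $z$ if its coordinates are all at least $2\eta$ or all at most $-2\eta$. Under $\gamma$ the groups are independent. The mean of a group is $\mathcal N(0,1/4)$, and the deviations from the mean have variance at most $1/(1+4\lambda)$.

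Taking $\eta$ small and then $\lambda$ large makes the probability $p_0$ of being unsettled as small as we wish. We fix these constants so that the set $\mathcal T$ of points with at most $k/2$ unsettled groups satisfies
$$\mathbb P_\gamma(\mathcal T^c)\le4^mp_0^{k/2}\le e^{-m}.$$
Settled groups have $\beta_g=0$, so the cutoff in $f$ equals one on a neighborhood of $\mathcal T$.

**Step 4: distance from clique sums.** Fix $z\in\mathcal T$, and let $T$ be the set of equations whose two groups are both settled. Then $|T|\ge0.9m$. Negating any subset of these $2|T|$ groups produces an orbit of $J=4^{|T|}$ points. These operations preserve $\gamma$, $\mathcal T$ and $T$.

At distinct points of the orbit, the unit vectors $\Psi_{s(z)}(x)$ are orthogonal for every $x$. Indeed, some tensor factor is $(1,0)$ at one point and $(0,1)$ at the other. The $J$ values of $f$ on the orbit are therefore independent standard Gaussians.

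A clique involves at most $0.6m$ equations. Expanding in characters of the signs shows that the restrictions of all clique sums to the orbit lie in a fixed linear space of dimension at most
$$\sum_{j\le0.6m}\binom{|T|}j3^j=J\cdot\mathbb P\big(\mathrm{Bin}(|T|,\tfrac34)\le0.6m\big)=o(J).$$
The positivity sets of a linear space have VC dimension at most its dimension. By Sauer's (1972) lemma, there are only $e^{o(J)}$ possible sets $\{U>0\}$ on the orbit.

Fix one such set. Count the points inside it where $f<-1$, together with the points outside it where $f>1$. This count is binomial with success probability greater than $0.15$, so it is at least $J/8$ except with probability $e^{-cJ}$. A union bound shows that, with probability $1-o(1)$ uniformly in $z$, every clique sum has $|f-U|>1$ on at least one eighth of the orbit.

By Fubini's theorem and Markov's inequality, we can fix $\Lambda$ so that:

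- the identity (8) holds;
- the supremum in (10) is $O(\sqrt{m\log m})$;
- the orbits with the property just proved have $\gamma$-measure at least $1/2$.

For this choice,
$$\mathbb P_\gamma(|f-U|>1)\ge1/16\quad\text{for every clique sum }U.\tag{11}$$

**Step 5: the basic block.** A group that is split at $s(z)$ has $\beta_g(z)=1$. Hence $s(z)\in\mathcal A$ on the support of the cutoff. The cutoff has gradient $O(\sqrt m/k)$ and Hessian norm $O(m/k^2+1/k)$, and $s',s''$ are bounded. So $|f|$ and $\|\nabla^2f\|$ are $O(\sqrt{m\log m})$ everywhere.

Choose $\theta=c/\sqrt{m\log m}\le1$ so that $|\theta f|\le1/2$ and $\|\theta\nabla^2f\|\le1/2$. Then $\pi_1\in\mathcal P(8m,\kappa_0)$ with $\kappa_0=2+4\lambda$, and $e^{-1}\le\pi_1/\gamma\le e$.

By (8), the non-edge derivatives of $\log\pi_1$ vanish on $\mathcal T$. The non-edge scores are thus at most $(e/4)e^{-m}\le e^{-m}$. Since $\log\gamma$ and the constants are clique sums, (11) gives
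$$\sup_{u\in\mathbb R}\mathbb P_{\pi_1}\big(|\log\pi_1-U-u|\le\theta\big)\le1-\frac1{16e}\quad\text{for every clique sum }U.\tag{12}$$

**Step 6: independent copies.** We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose each of $N$ independent variables has probability at most $1-q$ in every interval of length $2\theta\le2$. Then their sum has probability at most $C/(\theta\sqrt{qN})$ in every interval of length $2$.

Let $\pi$ be the product of $N=\lceil C'/(\theta\delta)^2\rceil$ copies of $\pi_1$, on the disjoint union of their graphs. For a clique sum $U$, the variable $\log\pi-U$ is a sum of $N$ independent terms satisfying (12). With $C'$ large, this gives $\mathbb P_\pi(|\log\pi-U|\le1)\le\delta$.

The dimension used is $8mN=O(\delta^{-2}m^2\log m)$. For large $d$, we may therefore take $m$ of order $\delta\sqrt{d/\log d}$ and pad with isolated Gaussian coordinates. Padding adds an independent term to $\log\pi-U$ and preserves the bound.

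Finally, let $\rho=\mathbf 1_B\prod_C\psi_C$. Define $U=\sum_C\log\psi_C$, replacing $\log0$ by $0$. Wherever $1/2\le\rho/\pi\le2$, we have $|\log\pi-U|\le1$. Hence (6) gives $1-3\,\mathrm{TV}(\pi,\rho)\le\delta$. ∎
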